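\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\ba}{\mathbf{a}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Gaussian Reachability in Quantum-Hydrodynamic\\ Generative Modeling by Separation of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Antil, Kaltenbach, and Shah that determines which isotropic Gaussian measures the free Madelung flow can reach from an isotropic Gaussian density with a quadratic initial phase. The initial density and phase are combined into one complex function. Dividing this function by $1+\kappa t$, for a suitable complex number $\kappa$, solves the Madelung system up to a term that depends on time alone. The flow is therefore a translation combined with a dilation by $|1+\kappa t|$, and the theorem describes the intersection of a line with a circle. The proof uses no equation for the width, no integral transform, no propagator, and no Galilean transformation. In a separate section, we extend the reachability criterion to arbitrary admissible phases and anisotropic targets, and we reprove the short-time transport estimate of the same authors.
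\end{abstract}

{\small\emph{AMS MSC (2020):} Primary: 35Q41, 35Q93; Secondary: 81Q93, 35Q49}

\section{Introduction}

A transport-based generative model turns samples of a simple distribution into samples of a target distribution by moving them along a flow. In the model of Antil, Kaltenbach, and Shah (\textit{cf}.~\cite{AKS}), this is the hydrodynamic flow of a free quantum particle of mass $m>0$. The initial density is fixed, and the initial phase is the only control.

Their main theorem (\textit{cf}.~\cite[Thm.~3.2]{AKS}) solves this control problem for isotropic Gaussians. In units with $\hbar=1$, a quadratic initial phase can steer $\mathcal N(\bmu_0,\sigma_0^2I_d)$ to $\mathcal N(\bmu_\star,\sigma_\star^2I_d)$ in time $T>0$ if and only if
\begin{equation}\label{eq:threshold}
\sigma_\star\ge s_T:=\frac{T}{2m\sigma_0}\,.
\end{equation}
The theorem also lists all phases in the quadratic family that do so.

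In this paper, we derive the theorem from one observation. If the Hessian of a complex function $S_0$ equals $m\kappa I_d$ for a constant $\kappa\in\mathbb C$, then
\begin{equation}\label{eq:key}
\nabla\bigl(\tfrac1{2m}\nabla S_0\cdot\nabla S_0-\kappa S_0\bigr)
=\kappa\nabla S_0-\kappa\nabla S_0=0\,.
\end{equation}
Here and below, the dot product is bilinear, without complex conjugation. Because of \eqref{eq:key}, space and time separate in the equation for the logarithm of the wave function, and the spatial factor is the initial datum itself.

\paragraph{Relation to previous work and novelty.}
The work in any proof of the theorem lies in finding the flow. In \cite[Prop.~3.1]{AKS}, formulas for the center, the width $\sigma$, and the phase offset are supplied in advance. The Bohm potential is then computed, and the two Madelung equations are checked one at a time with the help of the nonlinear identity $\ddot\sigma=1/(4m^2\sigma^3)$.

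The underlying wave packet is classical and has many derivations. One can evaluate a complex Gaussian Fourier integral (\textit{cf}.~\cite{RDB}), solve differential equations for the coefficients of a complex quadratic exponent (\textit{cf}.~\cite{Heller}), or use operator identities (\textit{cf}.~\cite{OF}). The width can also be read off from the evolution of second moments or from the shear of the Wigner function (\textit{cf}.~\cite{Andrews,Liu,RDB}), after which the phase and the flow remain to be constructed. The shortest derivation of the packet known to us is the one presented by Andrews (\textit{cf}.~\cite[Secs.~IV~\&~V]{Andrews}), who shifts the free propagator by an imaginary time. To solve the present initial-value problem in that way, one needs the propagator, a choice of complex time shift and normalization that fits the data, and a Galilean transformation that sets the packet in motion. Identity \eqref{eq:key} replaces these three steps.

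The ingredients of our proof are known. The complex Hamilton--Jacobi equation, and the fact that its quantum term exerts no force on a Gaussian, are found in Goldfarb, Degani, and Tannor (\textit{cf}.~\cite{GDT}); that paper and \cite{Andrews,Heller} are the closest to our argument. The factor $1+\kappa t$ is a normalized form of the complex width parameter of Gaussian beams and semiclassical wave packets (\textit{cf}.~\cite{Hagedorn,KL}). The separated solution is a complex version of the familiar solution $x/(1+t)$ of Burgers' equation. The trajectories of a free Gaussian packet are also well known (\textit{cf}.~\cite{SM}). Our contribution is the shorter derivation, which applies directly to every quadratic phase in the family and uses only differentiation and a linear change of variables.

\paragraph{Main contributions.}
\begin{itemize}
\item \emph{A short proof of exact reachability.} We prove \cite[Thm.~3.2]{AKS} in full, including the existence of the solution and its flow and the list of all controls.
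\item \emph{Arbitrary phases and anisotropic targets.} We show that $\mathcal N(\bmu_\star,\Sigma_\star)$ is reachable by some admissible phase if and only if $\Sigma_\star-s_T^2I_d$ is positive semidefinite. This removes the two restrictions noted in \cite[Rem.~3.4]{AKS}.
\end{itemize}

\paragraph{Organization of the paper.}
Section~\ref{sec:model} recalls the model and writes it as one complex equation. Section~\ref{sec:gauss} contains the proof of the main theorem. Section~\ref{sec:general}, on which that proof does not depend, contains the extension and, for completeness, the short-time estimate \cite[Thm.~4.1]{AKS}.

\section{The Free Madelung System in Complex Form}\label{sec:model}

In this section, we fix the notion of solution and combine the two Madelung equations into one. Throughout, $d\in\mathbb N$, $m,T>0$, and $\hbar=1$.

\subsection{Model equations and admissible phases}

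Given a positive probability density $\rho_0$ and an initial phase $\theta_0$ on $\R^d$, the \emph{free Madelung problem} is
\begin{subequations}\label{eq:madelung}
\begin{align}
\partial_t\rho+\tfrac1m\operatorname{div}(\rho\nabla\theta)&=0\,,\label{eq:cont}\\
\partial_t\theta+\tfrac1{2m}|\nabla\theta|^2-\tfrac1{2m}\tfrac{\Delta\sqrt\rho}{\sqrt\rho}&=0\label{eq:hj}
\end{align}
\end{subequations}
in $\R^d\times(0,T)$, with $(\rho,\theta)(\cdot,0)=(\rho_0,\theta_0)$. For a \emph{classical solution}, we require that each $\rho(\cdot,t)$ is a positive probability density, and that $\rho$ and $\theta$ are continuous on $\R^d\times[0,T]$ together with their first time derivatives and their spatial derivatives up to order two.

We call $\theta_0$ \emph{admissible} if a classical solution exists and its velocity field $\bv:=\frac1m\nabla\theta$ is globally Lipschitz in $x$, uniformly in $t$. In this case, $\bv$ grows at most linearly, and the \emph{characteristic flow} $X=X^{\theta_0}$ is the unique solution of
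\begin{equation}\label{eq:flow}
\partial_tX(t;x)=\bv(X(t;x),t)\,,\qquad X(0;x)=x\,.
\end{equation}
These requirements are conditions (A.1), (A.2), and (A.4) of \cite[Assumption~2.1]{AKS}. We will verify them for quadratic phases. As usual, $F_\#\mu$ denotes the image of a measure $\mu$ under a map $F$.

\subsection{The complex action}

Set $r:=\log\sqrt\rho$ and define the \emph{complex action} $S:=\theta-\ii r$. Then \eqref{eq:madelung} is equivalent to
\begin{equation}\label{eq:complex}
\partial_tS+\tfrac1{2m}\nabla S\cdot\nabla S-\tfrac{\ii}{2m}\Delta S=0\,.
\end{equation}
Indeed, the left-hand side of \eqref{eq:complex} equals
\[
\Bigl[\partial_t\theta+\tfrac1{2m}\bigl(|\nabla\theta|^2-|\nabla r|^2-\Delta r\bigr)\Bigr]
-\ii\Bigl[\partial_tr+\tfrac1m\nabla r\cdot\nabla\theta+\tfrac1{2m}\Delta\theta\Bigr]\,.
\]
The first bracket is the left-hand side of \eqref{eq:hj}, and the second, multiplied by $2\rho$, is that of \eqref{eq:cont}. Thus, every smooth solution $S$ of \eqref{eq:complex} gives a smooth solution $\rho=e^{-2\Im S}>0$, $\theta=\Re S$ of \eqref{eq:madelung}.

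\begin{remark}[Uniqueness]\label{rem:unique}
Uniqueness of the classical solution is a standing hypothesis in \cite{AKS}, so the theorem as stated there does not require a proof of it. It does, however, hold automatically. By \eqref{eq:complex}, the function $\Psi:=e^{\ii S}=\sqrt\rho\,e^{\ii\theta}$ solves $\ii\partial_t\Psi=-\frac1{2m}\Delta\Psi$. It is continuous and has unit $L^2$-norm at each time. Hence, $t\mapsto\Psi(\cdot,t)$ is weakly, and therefore strongly, continuous in $L^2$. The only distributional solution in $C^0([0,T];L^2)$ with initial value $\Psi_0$ is given by
\begin{equation}\label{eq:fourier}
\widehat\Psi(k,t)=e^{-\ii t|k|^2/(2m)}\,\widehat\Psi_0(k)
\end{equation}
(\textit{cf}.~\cite[Chap.~2]{Tao}). Finally, $\Psi$ determines $\rho$, as well as the continuous phase $\theta$ with initial value $\theta_0$.
\end{remark}

\section{Separation of Variables and Exact Gaussian Reachability}\label{sec:gauss}

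In this section, we first find the flow generated by a quadratic phase and then solve the control problem. Fix $\sigma_0>0$ and $\bmu_0\in\R^d$, and let
\begin{subequations}\label{eq:data}
\begin{align}
\rho_0(x)&:=(2\pi\sigma_0^2)^{-d/2}\exp\bigl(-\tfrac{|x-\bmu_0|^2}{2\sigma_0^2}\bigr)\,,\label{eq:rho0}\\
\theta_0(x)&:=\tfrac{ma_0}{2\sigma_0}|x-\bmu_0|^2+m\bu_0\cdot(x-\bmu_0)+c_0\,,\label{eq:theta0}
\end{align}
\end{subequations}
where $a_0,c_0\in\R$ and $\bu_0\in\R^d$ are the control parameters. The initial complex action $S_0:=\theta_0-\frac\ii2\log\rho_0$ satisfies
\begin{equation}\label{eq:gradS0}
\tfrac1m\nabla S_0(x)=\bu_0+\kappa(x-\bmu_0)\,,\qquad
\kappa:=\frac{a_0}{\sigma_0}+\frac{\ii}{2m\sigma_0^2}\,.
\end{equation}
In particular, its Hessian is $m\kappa I_d$.

\subsection{The characteristic flow of a quadratic phase}

\begin{proposition}[Gaussian characteristic flow]\label{prop:flow}
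For the density \eqref{eq:rho0}, every phase \eqref{eq:theta0} is admissible, and
\begin{equation}\label{eq:X}
X^{\theta_0}(t;x)=\bmu_0+t\bu_0+|1+\kappa t|\,(x-\bmu_0)
\quad\text{ for all }(t,x)\in[0,T]\times\R^d\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $z(t):=1+\kappa t$, which has no real zero because $\Im\kappa>0$. For
\[
S(x,t):=\frac{S_0(x)}{z(t)}+g(t)\,,
\]
equation \eqref{eq:complex} reads
\[
\dot g+\frac1{z^2}\Bigl(\frac1{2m}\nabla S_0\cdot\nabla S_0-\kappa S_0\Bigr)-\frac{\ii d\kappa}{2z}=0\,.
\]
By \eqref{eq:key}, the expression in parentheses is a constant. The equation therefore prescribes $\dot g$ as a smooth function of $t$ alone. Taking the antiderivative with $g(0)=0$, we obtain a smooth solution of \eqref{eq:madelung} with $\rho>0$ and initial data \eqref{eq:data}.

By \eqref{eq:gradS0}, its velocity field is
\[
\bv(x,t)=\Re\frac{\bu_0+\kappa(x-\bmu_0)}{1+\kappa t}
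=\bu_0+\Re\Bigl(\frac{\dot z}{z}\Bigr)(x-\bmu_0-t\bu_0)\,,
\]
which is Lipschitz in $x$, uniformly on $[0,T]$. Since $\frac{\mathrm d}{\mathrm dt}|z|=\Re(\dot z/z)\,|z|$, the map \eqref{eq:X} solves \eqref{eq:flow}.

Finally, \eqref{eq:cont} and $\operatorname{div}\bv=d\Re(\dot z/z)$ give $\frac{\mathrm d}{\mathrm dt}\bigl[|z|^d\rho(X(t;x),t)\bigr]=0$. Thus, $|z|^d\rho(X(t;x),t)=\rho_0(x)$, and integration in $x$ shows that $\rho(\cdot,t)$ has unit mass.
\end{proof}

\subsection{Exact reachability by phase control}

It remains to compare the translation and the dilation in \eqref{eq:X} with the mean and the width of the target.

\begin{theorem}[Exact isotropic reachability; {\cite[Thm.~3.2]{AKS}}]\label{thm:main}
Let $\bmu_\star\in\R^d$ and $\sigma_\star>0$. The matching condition
\begin{equation}\label{eq:match}
[X^{\theta_0}(T;\cdot)]_\#(\rho_0\dd x)=\mathcal N(\bmu_\star,\sigma_\star^2I_d)
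\end{equation}
has a solution $\theta_0$ of the form \eqref{eq:theta0} if and only if $\sigma_\star\ge s_T=\frac{T}{2m\sigma_0}$. In that case, the solutions of this form are exactly those with
\begin{equation}\label{eq:controls}
\bu_0=\frac{\bmu_\star-\bmu_0}{T}\,,\qquad
a_0=\frac{-\sigma_0\pm\sqrt{\sigma_\star^2-s_T^2}}{T}\,,\qquad c_0\in\R\,.
\end{equation}
The two values of $a_0$ coincide if and only if $\sigma_\star=s_T$.
\end{theorem}

\begin{proof}
At time $T$, the affine map \eqref{eq:X} sends $\mathcal N(\bmu_0,\sigma_0^2I_d)$ to $\mathcal N(\bmu_0+T\bu_0,|w|^2I_d)$, where
\[
w:=\sigma_0(1+\kappa T)=(\sigma_0+a_0T)+\ii s_T\,.
\]
Hence, \eqref{eq:match} means that $\bmu_0+T\bu_0=\bmu_\star$ and $|w|=\sigma_\star$, with no condition on $c_0$. As $a_0$ runs through $\R$, the point $w$ runs once through the line $\Im w=s_T$. This line meets the circle $|w|=\sigma_\star$ if and only if $\sigma_\star\ge s_T$, and it does so at $\Re w=\pm\sqrt{\sigma_\star^2-s_T^2}$. This gives \eqref{eq:controls} and the last assertion.
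\end{proof}

\begin{corollary}[Sampling map; {\cite[Cor.~3.3]{AKS}}]
If $\sigma_\star\ge s_T$, then every control in \eqref{eq:controls} has the terminal map $X^{\theta_0}(T;x)=\bmu_\star+\frac{\sigma_\star}{\sigma_0}(x-\bmu_0)$.
\end{corollary}

\begin{proof}
Insert $\bmu_0+T\bu_0=\bmu_\star$ and $\sigma_0|1+\kappa T|=\sigma_\star$ into \eqref{eq:X}.
\end{proof}

\begin{remark}[Source of the simplification]
The width in \cite{AKS} is $\sigma(t)=\sigma_0|z(t)|$. It obeys a nonlinear equation, whereas $z$ is affine, and we take the modulus only after the evolution problem has been solved. The center, drift, and normalization are all contained in $S_0$ and need no separate treatment in that step. The function $g$ does not affect the flow and is never evaluated.
\end{remark}

\section{Reachability and Local Transport for General Phases}\label{sec:general}

The proof of the main theorem is complete. In this section, we turn to phases that need not be quadratic.

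\subsection{Transport of the density}

In \cite[Prop.~2.3]{AKS}, the following identity is deduced from a representation theorem for measure-valued solutions. For classical solutions, the usual Jacobian argument is enough.

\begin{proposition}[Transport identity]\label{prop:transport}
Let $\rho_0$ be a positive probability density and let $\theta_0$ be admissible. Then $[X(t;\cdot)]_\#(\rho_0\dd x)=\rho(\cdot,t)\dd x$ for all $t\in[0,T]$.
\end{proposition}

\begin{proof}
The fields $\bv$ and $\mathrm D\bv$ are continuous, and $\mathrm D\bv$ is bounded. Hence, each $X(t;\cdot)$ is a $C^1$-diffeomorphism of $\R^d$, and its Jacobian $J>0$ satisfies Liouville's formula $\partial_tJ=(\operatorname{div}\bv)(X,t)\,J$ (\textit{cf}.~\cite[Chaps.~2~\&~3]{Teschl}). By \eqref{eq:cont},
\[
\tfrac{\mathrm d}{\mathrm dt}\bigl[\rho(X,t)J\bigr]
=\bigl[\partial_t\rho+\operatorname{div}(\rho\bv)\bigr](X,t)\,J=0\,.
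\]
Thus, $\rho(X,t)J=\rho_0$, and the claim follows by a change of variables.
\end{proof}

\subsection{Arbitrary phases and anisotropic Gaussian targets}

The bound \eqref{eq:threshold} is an instance of the classical uncertainty relation (\textit{cf}.~\cite{Robertson}) for the positions of a free particle at times $0$ and $T$. To prove it for all admissible phases without moment assumptions on $\nabla\theta_0$, we use an identity known in Fresnel optics as Guigay's formula (\textit{cf}.~\cite{Guigay}), whose derivation is included.

\begin{theorem}[Reachability of general Gaussian measures]
Let $\rho_0$ be given by \eqref{eq:rho0}, let $\bmu_\star\in\R^d$, and let $\Sigma_\star\in\R^{d\times d}$ be symmetric and positive definite. There is an admissible phase $\theta_0$ with $[X^{\theta_0}(T;\cdot)]_\#(\rho_0\dd x)=\mathcal N(\bmu_\star,\Sigma_\star)$ if and only if $\Sigma_\star-s_T^2I_d$ is positive semidefinite.
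\end{theorem}

\begin{proof}
\emph{Sufficiency.} Equation \eqref{eq:complex} is invariant under orthogonal changes of coordinates, so we may assume that $\Sigma_\star$ is diagonal. The reference and target measures are then products. For each coordinate $x_j$, Theorem~\ref{thm:main} with $d=1$ provides a complex action $S_j(x_j,t)$ whose flow matches the corresponding factors. The sum $\sum_jS_j(x_j,t)$ solves \eqref{eq:complex}. Its density is the product of the one-dimensional densities, and its velocity and flow act coordinatewise. Its initial phase is therefore admissible and reaches the target.

\emph{Necessity.} Fix $\xi\in\R^d$ and set $h:=\frac{T}{2m}\xi$. Let $U$ be the unitary operator on $L^2$ defined by \eqref{eq:fourier} at $t=T$, and let $M$ be multiplication by $e^{\ii\xi\cdot x}$. The Fourier transform of $U^{-1}MU\Psi_0$ is $e^{\ii(2k-\xi)\cdot h}\widehat\Psi_0(k-\xi)$, so that
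\[
(U^{-1}MU\Psi_0)(x)=e^{\ii\xi\cdot(x+h)}\Psi_0(x+2h)\,.
\]
Taking the inner product with $\Psi_0$, shifting $x$ by $h$, and using Remark~\ref{rem:unique}, we obtain
\begin{equation}\label{eq:guigay}
\int_{\R^d}e^{\ii\xi\cdot x}\rho(x,T)\dd x
=\int_{\R^d}e^{\ii\xi\cdot x}\,\Psi_0(x+h)\overline{\Psi_0(x-h)}\dd x\,.
\end{equation}
By the parallelogram law, the integrand on the right has modulus
\[
\sqrt{\rho_0(x+h)\rho_0(x-h)}=\rho_0(x)\,e^{-|h|^2/(2\sigma_0^2)}=\rho_0(x)\,e^{-s_T^2|\xi|^2/2}\,.
\]
If the target is reached, then, by Proposition~\ref{prop:transport}, the left-hand side of \eqref{eq:guigay} has modulus $e^{-\xi\cdot\Sigma_\star\xi/2}$. Hence, $\xi\cdot\Sigma_\star\xi\ge s_T^2|\xi|^2$.
\end{proof}

\subsection{Local-in-time transport}

We conclude with the other theorem of \cite{AKS}. The Taylor expansion and the coupling below are theirs. The only simplification is the use of Proposition~\ref{prop:transport}.

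\begin{theorem}[Short-time estimate; {\cite[Thm.~4.1]{AKS}}]
Let $\rho_0$ be a positive probability density with finite second moment, and let $\theta_0$ be admissible. Suppose that $\bv\in C^1(\R^d\times[0,T];\R^d)$, as is the case under condition (A.3) of \cite{AKS}, and that $\ba:=\partial_t\bv+[\mathrm D\bv]\bv$ is bounded. Set $\widetilde X_T(x):=x+T\bv(x,0)$. Then, for every $x\in\R^d$,
\begin{equation}\label{eq:taylor}
X(T;x)-\widetilde X_T(x)=\int_0^T(T-t)\,\ba(X(t;x),t)\dd t\,.
\end{equation}
Moreover, $\mu_T:=\rho(\cdot,T)\dd x$ and $\widetilde\mu_T:=[\widetilde X_T]_\#(\rho_0\dd x)$ have finite second moments, and, for $p\in\{1,2\}$, their $p$-Wasserstein distance satisfies
\begin{equation}\label{eq:wasserstein}
W_p(\mu_T,\widetilde\mu_T)\le\|X(T;\cdot)-\widetilde X_T\|_{L^\infty}\le\tfrac{T^2}{2}\|\ba\|_{L^\infty}\,.
\end{equation}
\end{theorem}

\begin{proof}
Differentiating \eqref{eq:flow} gives $\partial_t^2X=\ba(X,t)$, so \eqref{eq:taylor} is Taylor's formula. Since $\ba$ is continuous, the second inequality in \eqref{eq:wasserstein} follows. By Proposition~\ref{prop:transport}, the image of $\rho_0\dd x$ under $(X(T;\cdot),\widetilde X_T)$ is a coupling of $\mu_T$ and $\widetilde\mu_T$, which gives the first inequality. The second moments are finite because $\widetilde X_T$ is Lipschitz and $X(T;\cdot)-\widetilde X_T$ is bounded.
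\end{proof}

\end{document}
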